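\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ab}{\bar{\mathbf{A}}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\no}{{n_{\mathrm{o}}}}
\newcommand{\np}{{n_{\mathrm{p}}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Short Proof of an LMI Stability Test for PDE-ODE Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Shivakumar, Weiland and Peet gave a Linear Matrix Inequality (LMI) test for the exponential stability of linear Ordinary Differential Equations (ODEs) coupled with linear second-order Partial Differential Equations (PDEs) on an interval. We give a short, self-contained proof of this test. It covers bounded coefficients and all boundary conditions for which the test is defined, namely those that no nonzero affine function satisfies. We treat the ODE state as the value of the PDE state at one extra point of unit mass. Every operator in the test is then a multiplier plus a single integral kernel, and the separate calculations for composition, adjoint, positivity and the Lyapunov derivative reduce to Fubini's theorem. Two formulas in the printed test have to be corrected, and we show by counterexamples that it is false without either correction. The proof bounds every classical solution. If the leading PDE coefficient has a bounded inverse, the test also implies well-posedness.
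\end{abstract}

\begin{keyword}
PDE-ODE Systems, Exponential Stability, Integral Operators, Lyapunov Function, Linear Matrix Inequality.
\end{keyword}

\end{frontmatter}

\section{Introduction}

When a lumped plant is actuated or sensed through a diffusive medium, its model consists of ODEs and PDEs that drive each other; see, e.g., \cite{krstic} and \cite{tang}. We consider ODEs
\begin{equation}\label{ode}
\dot x=Ax+Bv,\qquad w=Cx,
\end{equation}
and PDEs on a bounded interval $[a,b]$,
\begin{align}
\dot z&=A_0(s)z+A_1(s)z_s+A_2(s)z_{ss}+B_1(s)u,\nonumber\\
y&=C_1z_b+\int_a^b\big(C_a(s)z+C_b(s)z_s\big)\dif s,\label{pde}\\
0&=B_cz_b,\quad z_b:=\col\big(z(a),z(b),z_s(a),z_s(b)\big).\nonumber
\end{align}
The two models are joined by
\begin{equation}\label{link}
\begin{bmatrix}v\\u\end{bmatrix}
=\begin{bmatrix}L_1&L_2\\L_3&L_4\end{bmatrix}
\begin{bmatrix}w\\y\end{bmatrix}.
\end{equation}

Semidefinite programming can certify the stability of PDEs without discretizing them, as in \cite{valmorbida}. \cite{peet18} removed the boundary conditions from such tests by taking $z_{ss}$ as the state. The main theorem of \cite[Section 5.2]{das} extends this to \eqref{ode}--\eqref{link}: if two explicit six-tuples of matrix functions lie in a cone described by LMIs, then the system is exponentially stable. The method has since grown into the Partial Integral Equation (PIE) framework of \cite{peet21} and \cite{gpde}; recent accounts are \cite{jagt25,jagt26}.

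Most of the effort in proving such a test goes into showing that the formulas on tuples describe the intended operators. The proof in \cite{das} uses seven auxiliary statements and four appendices, and it works through the ODE, PDE and coupling blocks one by one. In the setting without an ODE, \cite{peet21} splits a product of two operators into six partial products. Four of these get their own change of the order of integration over a triangle.

The contribution of this paper is a proof with none of these case distinctions. We attach a point of unit mass to $[a,b]$ and store $x$ there. Five of the six entries of a tuple then become the values of one kernel, and the formulas of the test become the usual product and transpose of kernels. Positivity of the cone and the expression for the Lyapunov derivative follow with no further calculation. No semigroup theorem is needed for the decay estimate. The whole proof consists of Lemmas~\ref{lem:calc} and~\ref{lem:taylor} and a few lines for Theorem~\ref{thm:main}. Appendix~\ref{app} matches our notation with that of \cite{das} by substitution.

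We assume bounded coefficients and the boundary condition hypothesis \eqref{bc}, without which the test is undefined. We also correct two formulas of \cite{das}, as Section~\ref{sec:printed} explains. Apart from slips of notation, the printed hypotheses imply ours when $b-a\le1$ and $L_4=0$. The printed statement can fail when either of these conditions is dropped, whereas the corrected one holds for all $[a,b]$ and all $L_4$.

The ingredients are known. The Lyapunov function, the Gram factor of Section~\ref{sec:pos} and the Taylor argument of Section~\ref{sec:fund} come from \cite{peet18} and \cite{das}. Writing the test as an inequality between products of operators follows \cite{peet21}. \cite{jagt25,jagt26} describe the map $z_{ss}\mapsto z$ by a single Green's kernel, following \cite[Section XIV.3]{ggk}. Absorbing finitely many coordinates into point masses is a classical device; see \cite{kneser} and \cite{walter}. The calculus of kernels can be found in \cite{halmos}. What we add is the use of the point mass to reduce the whole test to that calculus.

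Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:ops} and~\ref{sec:fund} prove the two lemmas, and Section~\ref{sec:stab} proves the theorem. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Subscripts $s$ and $ss$ denote spatial derivatives. The space $W^{2,2}$ consists of the functions on $[a,b]$ with two derivatives in $L_2$. The state space is $X=\R^{\no}\times L_2^{\np}[a,b]$, with its usual inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We write $\xi=(x,z)$ for its elements. For a matrix or a bounded operator, $\succcurlyeq0$ means self-adjoint and positive semidefinite.

\subsection{PDE-ODE Coupled System}

The functions $A_0,A_1,A_2,B_1,C_a,C_b$ in \eqref{pde} are bounded and measurable, and all other coefficients are constant matrices. Eliminating $u,v,w,y$ gives
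\begin{equation}\label{sys}
\dot\xi=\Ab\xi,\qquad
\xi\in D:=\R^{\no}\times\{z\in W^{2,2}:B_cz_b=0\},
\end{equation}
where, with $y$ as in \eqref{pde},
\begin{equation}\label{gen}
\Ab\xi=\begin{bmatrix}
(A+BL_1C)x+BL_2y\\[2pt]
\sum_{j=0}^2A_j\partial_s^jz+B_1L_3Cx+B_1L_4y
\end{bmatrix}.
\end{equation}
The matrix $B_c$ has size $2\np\times4\np$, and we assume that
\begin{equation}\label{bc}
B_cB_d\ \text{is invertible},\qquad
B_d:=\begin{bmatrix}I&0\\I&(b-a)I\\0&I\\0&I\end{bmatrix}.
\end{equation}
Equivalently, no nonzero affine function satisfies the boundary conditions. This assumption is implicit in \cite{das}, whose test contains $(B_cB_d)^{-1}$.

\subsection{Exponential Stability}

A solution of \eqref{sys} is a function $\xi\in C^1([0,\infty);X)$ that takes values in $D$ and satisfies $\dot\xi=\Ab\xi$. The system is exponentially stable if there are constants $M,\gamma>0$ such that every solution satisfies $\|\xi(t)\|\le Me^{-\gamma t}\|\xi(0)\|$.

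The Lyapunov criterion used in \cite{das} assumes that $\Ab$ generates a strongly continuous semigroup. In that case the orbits starting in $D$ are solutions and $D$ is dense, so the bound above gives $\|e^{t\Ab}\|\le Me^{-\gamma t}$. Our definition therefore includes the semigroup notion.

\section{The Class of Operators $\cP_p$}\label{sec:ops}

Let $\Omega=\{\circ\}\cup[a,b]$, where $\circ$ is an extra point. Let $\mu$ be Lebesgue measure on $[a,b]$ together with a unit mass at $\circ$. Regard $\xi=(x,z)$ as the function on $\Omega$ with $\xi(\circ)=x$ and $\xi(s)=z(s)$. Its values at $\circ$ and on $[a,b]$ may have different dimensions. Then
\[
\ip{\xi}{\xi'}=\int_\Omega\xi(\omega)^\top\xi'(\omega)\dif\mu(\omega).
\]
The letters $s,\eta$ denote points of $[a,b]$, and $\omega,\nu$ denote points of $\Omega$.

\begin{defn}
A tuple $p=(P,Q_1,Q_2,S,R_1,R_2)$ consists of a matrix $P$ and bounded measurable matrix functions $Q_i(s)$, $S(s)$, $R_i(s,\eta)$ of compatible sizes. Its multiplier is $m_p(\circ)=0$, $m_p(s)=S(s)$. Its kernel is
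\begin{gather*}
k_p(\circ,\circ)=P,\quad k_p(\circ,\eta)=Q_1(\eta),\quad k_p(s,\circ)=Q_2(s),\\
k_p(s,\eta)=\begin{cases}R_1(s,\eta),&\eta\le s,\\ R_2(s,\eta),&\eta>s.\end{cases}
\end{gather*}
Its operator is
\begin{equation}\label{op}
(\cP_p\xi)(\omega)=m_p(\omega)\xi(\omega)+\int_\Omega k_p(\omega,\nu)\xi(\nu)\dif\mu(\nu).
\end{equation}
\end{defn}

This is the operator $\cP_{\{P,Q_1,Q_2,S,R_1,R_2\}}$ of \cite{das}. It is linear in $p$. It is bounded because $m_p$ and $k_p$ are bounded and $\mu$ is finite. We identify tuples whose multipliers and kernels agree almost everywhere. The tuple $\iota=(I,0,0,I,0,0)$ gives the identity operator.

\subsection{Composition and Adjoint}

Define the tuples $p\times q$ and $p^*$ by
\begin{align}
m_{p\times q}&=m_pm_q,\nonumber\\
k_{p\times q}(\omega,\nu)&=m_p(\omega)k_q(\omega,\nu)+k_p(\omega,\nu)m_q(\nu)\nonumber\\
&\quad+\int_\Omega k_p(\omega,\theta)k_q(\theta,\nu)\dif\mu(\theta),\label{prod}\\
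m_{p^*}&=m_p^\top,\qquad k_{p^*}(\omega,\nu)=k_p(\nu,\omega)^\top.\label{star}
\end{align}
Written entry by entry, these are the operations $\times$ and ${}^*$ of \cite{das}; see Appendix~\ref{app}.

\begin{lem}\label{lem:calc}
$\cP_{p\times q}=\cP_p\cP_q$ and $\cP_{p^*}=\cP_p^*$.
\end{lem}

\begin{pf}
Write \eqref{op} as $\cP_p=M_p+K_p$. Then
\[
\cP_p\cP_q=M_pM_q+M_pK_q+K_pM_q+K_pK_q.
\]
The first term is multiplication by $m_pm_q$. The other three are integral operators whose kernels are the three terms of \eqref{prod}. For $K_pK_q$ this is Fubini's theorem on $\Omega\times\Omega$, which applies because the kernels are bounded and $L_2(\mu)\subset L_1(\mu)$. By the same theorem,
\[
\ip{\xi'}{K_p\xi}=\iint\xi'(\omega)^\top k_p(\omega,\nu)\xi(\nu)\dif\mu\dif\mu=\ip{K_{p^*}\xi'}{\xi}.
\]
Finally, $M_p^*=M_{p^*}$ holds pointwise. \qed
\end{pf}

\subsection{Positivity}\label{sec:pos}

Fix bounded measurable matrix functions $Z_1(s)$ and $Z_2(s,\eta)$ with $\np$ columns. In computations they are made of the monomials of degree at most $d_1$ and $d_2$. Put
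\[
\zeta=\left(0,\,0,
\begin{bmatrix}I\\0\\0\\0\end{bmatrix},
\begin{bmatrix}0\\Z_1\\0\\0\end{bmatrix},
\begin{bmatrix}0\\0\\Z_2\\0\end{bmatrix},
\begin{bmatrix}0\\0\\0\\Z_2\end{bmatrix}\right).
\]
For a constant matrix $T$, let $T\zeta$ be $\zeta$ with every entry multiplied on the left by $T$. The cone of the test, written out in Appendix~\ref{app}, is
\[
\Phi=\{\zeta^*\times(T\zeta):\ T\succcurlyeq0\}.
\]
For polynomial data, membership in $\Phi$ is an LMI constraint on $T$. Lemma~\ref{lem:calc} gives at once
\begin{equation}\label{pos}
p\in\Phi\quad\Longrightarrow\quad\cP_p=\cP_\zeta^*\,T\,\cP_\zeta\succcurlyeq0.
\end{equation}

\section{Fundamental Identities}\label{sec:fund}

The test describes the system by two tuples, $\tau$ and $\alpha$. Let
\begin{align*}
h(\eta)&=\col\big(0,(b-\eta)I,0,I\big),\\
B_f&=(B_cB_d)^{-1}B_ch,\qquad C_3=C_1(h-B_dB_f),\\
G_2(s,\eta)&=-[\,I\ \ (s-a)I\,]B_f(\eta),\quad G_1=G_2+(s-\eta)I,\\
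G_4(s,\eta)&=-[\,0\ \ I\,]B_f(\eta),\qquad G_3=G_4+I.
\end{align*}
Put $(F_0,F_1,F_2)=(C_a,C_b,C_3)$ and $H_j(s,\eta)=B_1(s)L_4F_j(\eta)$, and define
\begin{align*}
\tau&=(I,0,0,0,G_1,G_2),\qquad\tau'=(I,0,0,0,G_3,G_4),\\
\alpha_0&=(A+BL_1C,\ BL_2F_0,\ B_1L_3C,\ A_0,\ H_0,\ H_0),\\
\alpha_j&=(0,\ BL_2F_j,\ 0,\ A_j,\ H_j,\ H_j),\qquad j=1,2,\\
\alpha&=\alpha_0\times\tau+\alpha_1\times\tau'+\alpha_2.
\end{align*}

\begin{lem}\label{lem:taylor}
The map $\xi=(x,z)\mapsto f=(x,z_{ss})$ is a bijection from $D$ onto $X$, and
\[
\xi=\cP_\tau f,\qquad\Ab\xi=\cP_\alpha f.
\]
\end{lem}

\begin{pf}
A function $z\in W^{2,2}$ is determined by $z_{ss}\in L_2$ and $c=\col(z(a),z_s(a))$, both of which may be chosen freely. Taylor's formula gives
\begin{align*}
z(s)&=[\,I\ \ (s-a)I\,]c+\int_a^s(s-\eta)z_{ss}(\eta)\dif\eta,\\
z_s(s)&=[\,0\ \ I\,]c+\int_a^sz_{ss}(\eta)\dif\eta,\\
z_b&=B_dc+\int_a^bh(\eta)z_{ss}(\eta)\dif\eta.
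\end{align*}
By \eqref{bc}, $B_cz_b=0$ holds exactly when $c=-\int_a^bB_fz_{ss}\dif\eta$. This proves bijectivity. With this value of $c$, the three lines give $(x,z)=\cP_\tau f$, $(x,z_s)=\cP_{\tau'}f$ and $C_1z_b=\int_a^bC_3z_{ss}\dif\eta$. Hence $y=\sum_j\int_a^bF_j\partial_s^jz\dif s$, and \eqref{gen} reads
\[
\Ab\xi=\cP_{\alpha_0}(x,z)+\cP_{\alpha_1}(x,z_s)+\cP_{\alpha_2}(x,z_{ss}).
\]
By Lemma~\ref{lem:calc}, this equals $\cP_\alpha f$. \qed
\end{pf}

\section{Lyapunov Stability Condition}\label{sec:stab}

\subsection{The Stability Test}

\begin{thm}\label{thm:main}
Let the coefficients of \eqref{sys} be bounded and measurable, and let \eqref{bc} hold. Suppose there are $\epsilon>0$ and a tuple $\pi=(P,Q,Q^\top,S,R_1,R_2)$ such that, with $\kappa=\tau^*\times\pi\times\alpha$,
\begin{equation}\label{test}
\pi-\epsilon\iota\in\Phi,\qquad
-(\kappa+\kappa^*)-\epsilon\,\tau^*\times\tau\in\Phi.
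\end{equation}
Then \eqref{sys} is exponentially stable. With $\beta=\|\cP_\pi\|$, every solution satisfies
\begin{equation}\label{decay}
\|\xi(t)\|^2\le\frac{\beta}{\epsilon}\,e^{-\epsilon t/\beta}\,\|\xi(0)\|^2,\qquad t\ge0.
\end{equation}
\end{thm}

\begin{pf}
Let $V(\xi)=\ip{\xi}{\cP_\pi\xi}$. By \eqref{pos} and the first condition, $\cP_\pi$ is self-adjoint and
\[
\epsilon\|\xi\|^2\le V(\xi)\le\beta\|\xi\|^2.
\]
Let $\xi\in D$ and $f=(x,z_{ss})$. By \eqref{pos}, the operator of the second tuple in \eqref{test} has a nonnegative quadratic form at $f$. By Lemmas~\ref{lem:calc} and~\ref{lem:taylor}, this says that
\begin{align}
0&\le-2\ip{\cP_\tau f}{\cP_\pi\cP_\alpha f}-\epsilon\|\cP_\tau f\|^2\nonumber\\
&=-2\ip{\xi}{\cP_\pi\Ab\xi}-\epsilon\|\xi\|^2.\label{diss}
\end{align}
Along a solution, therefore, $\dot V\le-\epsilon\|\xi\|^2\le-(\epsilon/\beta)V$. So $e^{\epsilon t/\beta}V(\xi(t))$ is nonincreasing, and \eqref{decay} follows. \qed
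\end{pf}

This completes the proof of the test. The rest of the paper compares it with the printed version and adds a result on existence.

\subsection{Relation to the Printed Statement}\label{sec:printed}

In the notation of \cite{das}, $\Phi$ is $\Phi_{d_1,d_2}$ and
\begin{align*}
\alpha&=(U,V_1,V_2,Y,W_1,W_2),\\
\kappa+\kappa^*&=(\hat K,\hat L,\hat L^\top,\hat M,\hat N_1,\hat N_2),\\
\tau^*\times\tau&=(I,0,0,0,T_1,T_2).
\end{align*}
Thus \eqref{test} is the pair of constraints in the main theorem of that paper, with two corrections.

\begin{itemize}
\item[(a)] The printed cone has $P=T_{11}$, where we have $P=(b-a)T_{11}$. If $b-a\le1$, the printed cone is contained in $\Phi$, because replacing $T_{11}$ by $T_{11}/(b-a)$ preserves $T\succcurlyeq0$.
\item[(b)] The printed $\alpha_j$ has $B_1(s)L_4F_j(s)$ in its multiplier, where we have $B_1(s)L_4F_j(\eta)$ in its kernel. The two versions agree if $L_4=0$.
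\end{itemize}

Both examples in \cite{das} have $b-a=1$ and $L_4=0$, so neither is affected.

We have also read the following slips of notation as intended. The printed text has $B_c(s)$ for $B_f(s)$ in $C_3$, and $U_1$ for $U$. It omits the hats on $M,N_1,N_2$ in the second constraint, although its proof uses them. In the cone it interchanges $T_{24}$ and $T_{32}$ and has a stray transpose on $Z(\eta)$.

\subsection{Existence of Solutions}

Theorem~\ref{thm:main} bounds solutions but does not assert that they exist. \cite{jagt26} certify existence for PDEs through the Lumer--Phillips theorem and an additional operator inequality. When $A_2$ has a bounded inverse, a standard compactness argument makes an additional inequality unnecessary.

\begin{cor}
In Theorem~\ref{thm:main}, suppose also that $A_2(s)^{-1}$ exists and is bounded on $[a,b]$. Then $\Ab$, with domain $D$, generates a strongly continuous semigroup on $X$, and \eqref{decay} holds for all its orbits.
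\end{cor}

\begin{pf}
By Lemma~\ref{lem:taylor}, $(I-\Ab)\cP_\tau=\cP_{\tau-\alpha}$. The multiplier of $\tau-\alpha$ on $[a,b]$ is $-A_2$. So $\cP_{\tau-\alpha}$ is the invertible operator $(x,g)\mapsto(x,-A_2g)$ plus an integral operator with bounded kernel, which is compact. It is also injective, since $\Ab\xi=\xi$ in \eqref{diss} forces $\xi=0$. By the Fredholm alternative it is onto, and hence so is $I-\Ab$.

The Lumer--Phillips theorem \cite[Chapter 1, Theorem 4.3]{pazy} states that a densely defined dissipative operator $\Ab$ with $I-\Ab$ onto generates a contraction semigroup. Here $D$ is dense, and \eqref{diss} gives dissipativity in the equivalent inner product $\ip{\cdot}{\cP_\pi\,\cdot}$. The bound \eqref{decay} extends from $D$ to $X$ by density. \qed
\end{pf}

\section{Examples}\label{sec:ex}

We give two unstable systems that pass the printed test, one for each correction. Both have $\no=\np=1$ and $z(a)=z(b)=0$, and both perturb
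\begin{equation}\label{base}
\dot x=-x,\qquad\dot z=z_{ss}-z.
\end{equation}
Coefficients that are not listed are zero.

Take $\pi=\iota$, $\epsilon=1$ and $d_2\ge2$. The first condition in \eqref{test} is then trivial. For \eqref{base}, integration by parts shows that the second tuple has the quadratic form
\begin{equation}\label{form}
x^2+\|z\|^2+2\|z_s\|^2,\qquad(x,z)=\cP_\tau f.
\end{equation}
The $G_i$ are polynomials of degree at most two. So each of $x$, $z(s)$ and $z_s(s)$ is a constant linear combination of the components of $(\cP_\zeta f)(s)$. Moreover, a tuple with $p=p^*$ is determined by its quadratic form: the form determines the operator, and a nonzero multiplier on $L_2[a,b]$ is never compact. Hence the tuple of \eqref{form} lies in the cone, under either formula for $P$.

In both examples $\Ab$ is a bounded symmetric perturbation of the generator of \eqref{base}. It is therefore self-adjoint and bounded above, with compact resolvent. A single $\xi\in D$ with $\ip{\xi}{\Ab\xi}>0$ then yields a positive eigenvalue and a growing solution.

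\subsection{The Length of the Interval}

On $[0,2]$, let $A=A_0=-1-\rho$, $B=B_1=\rho$ and $A_2=C=C_a=L_2=L_3=1$. The system is
\[
\dot x=-x-\rho\Big(x-\int_0^2z\dif s\Big),\qquad
\dot z=z_{ss}-z-\rho(z-x).
\]
The coupling adds to \eqref{form} the term
\[
2\rho\Big(x^2-2x\int_0^2z\dif s+\|z\|^2\Big).
\]
Take the rank-one matrix $T$ that represents $\int_0^2(x-z)^2\dif s$ in $\Phi$. The rule $P=T_{11}$ assigns to this $T$ exactly the expression in parentheses. So the printed test is feasible for every $\rho\ge0$. But $x=1$, $z=s(2-s)$ gives $\ip{\xi}{\Ab\xi}=(9\rho-71)/15$, and the system is unstable for $\rho\ge8$.

\subsection{Feedback from the PDE to Itself}

On $[0,1]$, let $A=A_0=-1$, $A_2=L_1=1$, $L_4=I_3$, $B_1(s)=\rho\,[\,s^2\ \ {-2s}\ \ 1\,]$ and $C_a(s)=\col(1,s,s^2)$. The system is
\[
\dot x=-x,\qquad
\dot z=z_{ss}-z+\rho\int_0^1(s-\eta)^2z(\eta)\dif\eta.
\]
Since $B_1(s)L_4C_a(s)=0$, the printed test is the same as for \eqref{base}, and is feasible for every $\rho$. But $x=0$, $z=s(1-s)$ gives $\ip{\xi}{\Ab\xi}=(\rho-132)/360$, and the system is unstable for $\rho>132$.

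\section{Conclusions}\label{sec:concl}

Once the ODE state is stored at a point mass, the corrected stability test of \cite{das} follows from Fubini's theorem, Taylor's formula and a scalar differential inequality. Lemma~\ref{lem:calc} uses only the finiteness of $\mu$ and the boundedness of the multipliers and kernels. The same device may therefore shorten the operator calculus for equations in several spatial variables, which we have not treated here.

\appendix
\section{The Formulas Entry by Entry}\label{app}

Here we evaluate \eqref{prod} and \eqref{star} to confirm that they are the formulas of \cite{das}. Only substitution is involved. Each integral over $\Omega$ is the value at $\circ$ plus an integral over $[a,b]$, which we cut at $s$ and $\eta$.

Let $p=(P,Q_1,Q_2,S,R_1,R_2)$, and mark the entries of $q$ with primes. The multiplier of $p\times q$ is $\hat S=SS'$. Its kernel at $(\circ,\circ)$, $(\circ,\eta)$, $(s,\circ)$ and $(s,\eta)$ is
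\begin{align*}
\hat P&=PP'+\int_a^bQ_1(\theta)Q_2'(\theta)\dif\theta,\\
\hat Q_1(\eta)&=Q_1(\eta)S'(\eta)+PQ_1'(\eta)
+\int_a^\eta Q_1(\theta)R_2'(\theta,\eta)\dif\theta\\
&\quad+\int_\eta^bQ_1(\theta)R_1'(\theta,\eta)\dif\theta,\\
\hat Q_2(s)&=S(s)Q_2'(s)+Q_2(s)P'
+\int_a^sR_1(s,\theta)Q_2'(\theta)\dif\theta\\
&\quad+\int_s^bR_2(s,\theta)Q_2'(\theta)\dif\theta,\\
\hat R_i(s,\eta)&=S(s)R_i'(s,\eta)+R_i(s,\eta)S'(\eta)+Q_2(s)Q_1'(\eta)\\
&\quad+\int_a^{\min(s,\eta)}R_1(s,\theta)R_2'(\theta,\eta)\dif\theta\\
&\quad+\int_{\min(s,\eta)}^{\max(s,\eta)}R_i(s,\theta)R_i'(\theta,\eta)\dif\theta\\
&\quad+\int_{\max(s,\eta)}^bR_2(s,\theta)R_1'(\theta,\eta)\dif\theta,
\end{align*}
where $i=1$ for $\eta<s$ and $i=2$ for $\eta>s$. Formula \eqref{star} gives
\[
p^*=\big(P^\top,Q_2^\top,Q_1^\top,S^\top,R_2(\eta,s)^\top,R_1(\eta,s)^\top\big).
\]
These are the rules of \cite[Sections 3.2 and 3.3]{das}.

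For the cone, partition $T=[T_{ij}]$ according to the four block rows of $\zeta$, and take $p=\zeta^*$ and $q=T\zeta$ above. With $W_{ij}=Z_2(\theta,s)^\top T_{ij}Z_2(\theta,\eta)$, the entries of $\zeta^*\times(T\zeta)$ are
\begin{align*}
P&=(b-a)T_{11},\qquad S=Z_1^\top T_{22}Z_1,\\
Q_1(\eta)&=T_{12}Z_1(\eta)+\int_\eta^bT_{13}Z_2(\theta,\eta)\dif\theta\\
&\quad+\int_a^\eta T_{14}Z_2(\theta,\eta)\dif\theta,\\
R_1(s,\eta)&=Z_1(s)^\top T_{23}Z_2(s,\eta)+Z_2(\eta,s)^\top T_{42}Z_1(\eta)\\
&\quad+\int_a^\eta W_{44}\dif\theta+\int_\eta^sW_{43}\dif\theta+\int_s^bW_{33}\dif\theta,
\end{align*}
together with $Q_2=Q_1^\top$ and $R_2(s,\eta)=R_1(\eta,s)^\top$. This is the cone of \cite[Section 3.1]{das}, corrected as in Section~\ref{sec:printed}.

\end{document}
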